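\documentclass{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\out}{\mathrm{out}}
\newcommand{\batch}{\boldsymbol{\xi}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ang}[1]{\langle #1\rangle}

\title{Data Echoing from a Single Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An optimizer that outruns its data pipeline can use the delay to take more steps on its current batch. Agarwal, Anil, Koren, Talwar and Zhang (2020) proved that, for smooth convex losses, $K$ gradient steps on each of $T$ batches of size $B$ give excess risk at most $\beta D^2/(2KT)+2\rho D/\sqrt{BT}$. Their proof has two separate halves, a regret analysis and a stability analysis. We give a shorter proof, with the same constants, in which the second half is a special case of the first: the difference of two gradient steps is itself a gradient step, so the one-step regret inequality applies to it. The same observation gives their proximal and accelerated rates. The proofs rely on no outside results and use no Hessian estimates, co-coercivity, matrix products or Chebyshev polynomials.
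\end{abstract}

\section{Introduction}

In large training systems, preparing a batch can take longer than computing its gradient. \emph{Data echoing}, introduced by Choi et al.~\cite{choi}, fills the wait with further steps on the batch already in memory. The danger is that these steps fit the batch and stop making progress on the population.

Agarwal et al.~\cite{aaktz} showed that for convex losses this danger can be avoided. Their main result is that echoed gradient descent satisfies
\[
\E[F(w_\out)]-F(w^*)\le \frac{\beta D^2}{2KT}+\frac{2\rho D}{\sqrt{BT}}.
\]
The curvature term improves with all $KT$ steps, and the statistical term is the usual one for $BT$ samples. They obtain this rate, and two variants, from a generic theorem with two inputs: a regret bound and a stability bound. For each algorithm the two inputs are proved by unrelated arguments.

Is the second argument needed? In this paper we show that it is not. One two-line inequality gives regret when applied to a run of the algorithm, and stability when applied to the difference of two runs.

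\subsection{Technical contributions}

\paragraph{A short, complete proof of the main theorem.}
We prove the generic theorem and the rate for echoed gradient descent (Theorems~4 and~7 of \cite{aaktz}) from the definitions of convexity and smoothness. The whole argument is Section~\ref{sec:step}, Theorem~\ref{thm:main} and Section~\ref{sec:gd}. It covers all smooth losses, whereas the stability proof in \cite{aaktz} assumes a continuous Hessian and refers to \cite{hrs} for the general case.

\paragraph{The other two rates from the same inequality.}
We also recover the proximal and accelerated rates (Theorems~10 and~13 of \cite{aaktz}). The saving is largest for acceleration, where the stability proof becomes one paragraph. Table~\ref{tab:compare} lists the tools that are removed.

\paragraph{Corrected parameters.}
The statements in \cite{aaktz} have misprints in the averaging range and the tuned parameters. We prove the stated rates with the choices that the proofs there call for. Appendix~\ref{app:printed} lists the changes and shows that the main theorem is false without them.

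\begin{table}[t]
\centering
\begin{tabular}{@{}lp{6cm}p{5.4cm}@{}}
\toprule
\textbf{Stability of} & \textbf{Earlier proofs} & \textbf{This paper}\\
\midrule
GD & Hessians and a mean value argument \cite{aaktz}, or co-coercivity \cite{hrs} & Regret inequality, with comparator $0$\\[1ex]
Proximal GD & Hessians of the regularized loss \cite{aaktz} & The GD bound, rescaled\\[1ex]
AGD (quadratics) & Matrix products, bounded by Chebyshev polynomials \cite{cjy,aaktz} or a Schur decomposition \cite{ak} & Regret inequality, with the previous iterate as comparator\\
\bottomrule
\end{tabular}
\caption{What each stability proof needs. The regret inequality \eqref{eq:key} is already in use for the optimization half of the analysis.}
\label{tab:compare}
\end{table}

\subsection{Motivation and context}

The plan of combining stability within a batch with a telescoping sum across batches is due to Wang, Wang and Srebro~\cite{wws}, for minibatch-prox, and to \cite{aaktz} in general. We keep this plan. Our proof of the generic theorem is that of \cite{aaktz}, with the replacement argument of Bousquet and Elisseeff~\cite{be} written out and the conditioning dropped. The simplification lies in verifying its hypotheses, which is where most of the work was.

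We know of no other proof of the echoed rates. The shortest alternative we can assemble from the literature takes the stability of gradient descent from Hardt, Recht and Singer~\cite{hrs}. That route first establishes co-coercivity of the gradient and then deduces that gradient steps are nonexpansive. For acceleration it takes the bound of Chen, Jin and Yu~\cite{cjy}, with the matrix estimate of Attia and Koren~\cite{ak}. All of this comes on top of the regret analysis. We reach the same stability bounds without these intermediate results.

The ingredients are classical. Inequality \eqref{eq:key} appears in Beck and Teboulle~\cite[Lemma~2.3]{bt}, and both comparators that we use for acceleration are standard in convergence proofs; see Chambolle and Dossal~\cite{cd}. Subtracting a tangent plane from the loss is also the first move in the textbook proof of co-coercivity \cite[Theorem~2.1.5]{nbook}. Our contribution is to combine them so that no separate stability theory remains. In recent related work, Li and Daescu~\cite{ld} study Lyapunov functions for the difference of two accelerated runs, under strong convexity and constant momentum. Lei, Wang and Yuan~\cite{lwy} bound the on-average stability of stochastic momentum methods using co-coercivity.

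\subsection{Overview of techniques}

A gradient step moves no farther from any point whose value is at most that of the new iterate. Now run gradient descent on two batches that differ in one example. Up to an error of size $2\eta\rho/B$, the difference of the iterates takes a gradient step on a convex function minimized at $0$. So only the errors can move it away from $0$, and this is stability. For quadratic losses that convex function is the same at every step, which lets the argument handle momentum.

\section{Preliminaries}

\subsection{Problem definition}

The goal is to minimize $F(w)=\E_{\xi\sim\D}[f(w,\xi)]$. Each $f(\cdot,\xi)$ is differentiable, convex and $\beta$-smooth on $\R^n$. For a function $g$, the last two properties mean that
\[
0\le g(u)-g(x)-\ang{\nabla g(x),u-x}\le \frac{\beta}{2}\norm{u-x}^2\qquad\text{for all }u,x.
\]
We assume $\norm{\nabla f(\cdot,\xi)}\le\rho$ on a convex set $\W$, so that the losses are $\rho$-Lipschitz there. As in \cite{aaktz}, the algorithms do not project, and their iterates and query points are understood to lie in $\W$. The reader may take $\W=\R^n$ until Section~\ref{sec:agd}. Smoothness on $\W$ alone also suffices (Appendix~\ref{app:printed}). We fix any comparator $w^*\in\W$ with $\norm{w_0-w^*}\le D$. The constants $\beta,\rho,D$ are positive, and all expectations are assumed to exist.

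\paragraph{Batches and algorithms.}
A batch $\batch=(\xi_1,\dots,\xi_B)$ has empirical loss $\bar f_{\batch}=\frac1B\sum_i f(\cdot,\xi_i)$. Two batches are \emph{neighbors} if they differ in at most one example. An inner algorithm is a deterministic map $(w^+,s^+)=\A(w,s,\batch)$ that updates a point $w$ and a state $s$ by $K$ steps on $\bar f_{\batch}$.

\subsection{Algorithmic stability}

\begin{definition}[Uniform stability \cite{be}]
$\A$ is \emph{$\epsilon$-uniformly stable} if its outputs $w^+,\tilde w^+$ on neighboring batches, from a common point and state, always satisfy $|f(w^+,\xi)-f(\tilde w^+,\xi)|\le\epsilon$ for every $\xi$.
\end{definition}

\subsection{One gradient step}\label{sec:step}

Write $G_g(x)=x-\eta\nabla g(x)$.

\begin{lemma}[Regret inequality]\label{lem:key}
If $g$ is convex and $\beta$-smooth and $0<\eta\le1/\beta$, then for all $x,u$,
\begin{equation}\label{eq:key}
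2\eta\big(g(G_g(x))-g(u)\big)\le\norm{x-u}^2-\norm{G_g(x)-u}^2.
\end{equation}
\end{lemma}

\begin{proof}
Let $x^+=G_g(x)$. Expanding around $x$, bound $g(x^+)$ above by smoothness and $g(u)$ below by convexity. Since $\eta\nabla g(x)=x-x^+$,
\[
2\eta\big(g(x^+)-g(u)\big)\le 2\ang{x-x^+,x^+-u}+\norm{x-x^+}^2=\norm{x-u}^2-\norm{x^+-u}^2.\qedhere
\]
\end{proof}

To apply the lemma to a difference of iterates, recenter $g$ at a point $y$:
\[
g_y(v)=g(y+v)-g(y)-\ang{\nabla g(y),v}.
\]
This function is convex and $\beta$-smooth, with $g_y\ge0=g_y(0)$ and $\nabla g_y(x-y)=\nabla g(x)-\nabla g(y)$. Hence, if $g,\tilde g$ are the empirical losses of neighboring batches and $y\in\W$,
\begin{equation}\label{eq:diff}
G_g(x)-G_{\tilde g}(y)=G_{g_y}(x-y)+e,\qquad \norm{e}=\eta\norm{\nabla\tilde g(y)-\nabla g(y)}\le\frac{2\eta\rho}{B}.
\end{equation}

\section{The data echoing meta-algorithm}

The meta-algorithm of \cite{aaktz} draws independent batches $\batch^{(0)},\dots,\batch^{(T-1)}\sim\D^B$ and computes
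\[
(w_{t+1},s_{t+1})=\A(w_t,s_t,\batch^{(t)}),\qquad w_\out=\frac1T\sum_{t=1}^{T}w_t.
\]

\subsection{Data-echoed algorithms}

In each inner algorithm below, $g$ is the empirical loss of the current batch. The iteration starts at $x_0=w$, runs for $j=0,\dots,K-1$, and returns $w^+=x_K$.

\paragraph{Gradient descent (GD).} There is no state, and $x_{j+1}=G_g(x_j)$.

\paragraph{Proximal gradient descent.} The state is a pivot $c$, initially $w_0$. Given $\gamma>0$, put $p=g+\frac\gamma2\norm{\cdot-c}^2$ and iterate $x_{j+1}=G_p(x_j)$. The next pivot is $c^+=\frac1K\sum_{j=0}^{K-1}x_j$.

\paragraph{Accelerated gradient descent (AGD).} The state is a pair $(d,\lambda)$, initially $(0,1)$. Starting from $(d_0,\lambda_0)=(d,\lambda)$, Nesterov's iteration \cite{n83} is
\[
x_{j+1}=G_g(x_j+d_j),\qquad
\lambda_{j+1}=\tfrac12+\sqrt{\tfrac14+\lambda_j^2},\qquad
d_{j+1}=\frac{\lambda_j-1}{\lambda_{j+1}}(x_{j+1}-x_j).
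\]
The next state is $(d_K,\lambda_K)$. This method outputs the last iterate $w_T$ in place of the average.

\section{Convergence analyses of echoed methods}

\begin{definition}[Potential-bounded regret \cite{aaktz}]
$\A$ has \emph{potential-bounded regret} with potential $V$, which may depend on $w^*$, if every call satisfies
\[
\bar f_{\batch}(w^+)-\bar f_{\batch}(w^*)\le V(w,s)-V(w^+,s^+).
\]
\end{definition}

\begin{theorem}[Theorem~4 of \cite{aaktz}]\label{thm:main}
If $\A$ is $\epsilon$-uniformly stable and has potential-bounded regret with potential $V$, then
\[
\E[F(w_\out)]-F(w^*)\le\frac{V(w_0,s_0)-\E[V(w_T,s_T)]}{T}+\epsilon.
\]
\end{theorem}

\begin{proof}
Replace the $i$-th example $\xi_i$ of $\batch^{(t)}$ by a fresh sample, and let $\tilde w$ be the resulting value of $w_{t+1}$. It has the law of $w_{t+1}$ and is independent of $\xi_i$, so
$\E[F(w_{t+1})]=\E[f(\tilde w,\xi_i)]\le\E[f(w_{t+1},\xi_i)]+\epsilon$.
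Averaging over $i$ gives
\begin{equation}\label{eq:gen}
\E[F(w_{t+1})]-F(w^*)\le\E\big[\bar f_{\batch^{(t)}}(w_{t+1})-\bar f_{\batch^{(t)}}(w^*)\big]+\epsilon.
\end{equation}
The bracket is at most $V(w_t,s_t)-V(w_{t+1},s_{t+1})$. Average over $t$ and use the convexity of $F$.
\end{proof}

We treat gradient descent in full here. For the two variants, Appendices~\ref{app:regret}, \ref{app:stab} and~\ref{app:rates} prove regret, stability and the rates, respectively.

\subsection{Echoed gradient descent}\label{sec:gd}

Both hypotheses of Theorem~\ref{thm:main} come from choosing the comparator $u$ in \eqref{eq:key}.

\begin{lemma}[Regret and stability of GD]\label{lem:gd}
For $0<\eta\le1/\beta$, GD has potential-bounded regret with $V(w)=\norm{w-w^*}^2/(2\eta K)$, and is $\epsilon$-uniformly stable with $\epsilon=2\eta K\rho^2/B$.
\end{lemma}

\begin{proof}
With $x=u=x_j$, \eqref{eq:key} shows that $g(x_{j+1})\le g(x_j)$. With $u=w^*$, it therefore gives
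\[
2\eta\big(g(x_K)-g(w^*)\big)\le\norm{x_j-w^*}^2-\norm{x_{j+1}-w^*}^2.
\]
Summing over $j$ proves the regret bound.

With the function $g_y$ and $u=0$, the left side of \eqref{eq:key} is nonnegative, so $\norm{G_{g_y}(v)}\le\norm{v}$. By \eqref{eq:diff},
\begin{equation}\label{eq:drift}
\norm{G_g(x)-G_{\tilde g}(y)}\le\norm{x-y}+2\eta\rho/B.
\end{equation}
Runs on neighboring batches thus end within $2\eta K\rho/B$ of each other, and the losses are $\rho$-Lipschitz.
\end{proof}

\begin{theorem}[Data-echoed GD; Theorem~7 of \cite{aaktz}]\label{thm:gd}
Let $\eta_0=\frac{D}{2\rho K}\sqrt{B/T}$. With step size $\eta=\min\{1/\beta,\eta_0\}$, echoed GD satisfies
\[
\E[F(w_\out)]-F(w^*)\le\frac{\beta D^2}{2KT}+\frac{2\rho D}{\sqrt{BT}}.
\]
\end{theorem}

\begin{proof}
Theorem~\ref{thm:main} and Lemma~\ref{lem:gd} bound the left side by $\frac{D^2}{2\eta KT}+\frac{2\eta K\rho^2}{B}$. Use $1/\eta\le\beta+1/\eta_0$ in the first term and $\eta\le\eta_0$ in the second.
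\end{proof}

\subsection{Echoed proximal gradient descent}

A proximal step is a plain gradient step followed by averaging with the pivot, so its stability is inherited from GD.

\begin{lemma}[Regret and stability of prox-GD]\label{lem:prox}
For $0<\eta\le1/(\beta+\gamma)$, proximal GD has potential-bounded regret and is $\epsilon$-uniformly stable, with
\[
V(w,c)=\frac{\norm{w-w^*}^2}{2\eta K}+\frac\gamma2\norm{c-w^*}^2,\qquad
\epsilon=\frac{2\rho^2}{B\gamma}\big(1-(1-\eta\gamma)^K\big).
\]
\end{lemma}

\begin{theorem}[Data-echoed prox-GD; Theorem~10 of \cite{aaktz}]\label{thm:prox}
With $\gamma=\frac{2\rho}{D}\sqrt{\frac{T}{B(1+1/K)}}$ and $\eta=\frac1{\beta+\gamma}$, echoed proximal GD satisfies
\[
\E[F(w_\out)]-F(w^*)\le\frac{\beta D^2}{2KT}+2\sqrt{1+\frac1K}\cdot\frac{\rho D}{\sqrt{BT}}.
\]
With $\gamma=\frac\rho D\sqrt{T/B}$, which does not depend on $K$, the bound holds with $3$ in place of $2\sqrt{1+1/K}$.
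\end{theorem}

\subsection{Echoed accelerated gradient descent}\label{sec:agd}

If $g$ is quadratic, then $g_y$ is the same quadratic form for every $y$. The difference of two runs is then a perturbed run on one fixed function, and \eqref{eq:key} bounds its speed.

\begin{lemma}[Regret of AGD]\label{lem:agdregret}
For $0<\eta\le1/\beta$, the following quantity is nonincreasing in $j$:
\[
2\eta(\lambda_j^2-\lambda_j)\big(g(x_j)-g(w^*)\big)+\norm{x_j+\lambda_jd_j-w^*}^2.
\]
\end{lemma}

\begin{lemma}[Stability of AGD]\label{lem:agdstab}
If every $f(\cdot,\xi)$ is quadratic and $0<\eta\le1/\beta$, then AGD is $\epsilon$-uniformly stable with $\epsilon=3\eta K^2\rho^2/B$.
\end{lemma}

\begin{theorem}[Data-echoed AGD; Theorem~13 of \cite{aaktz}]\label{thm:agd}
Let every $f(\cdot,\xi)$ be quadratic, and let $\eta_1=\frac{D\sqrt B}{\rho K^2T^{3/2}}$. With $\eta=\min\{1/\beta,\eta_1\}$, echoed AGD satisfies
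\[
\E[F(w_T)]-F(w^*)\le\frac{2\beta D^2}{K^2T^2}+\frac{5\rho D}{\sqrt{BT}}.
\]
\end{theorem}

\section{Conclusion}

All three echoed rates follow from one inequality about a gradient step and one resampled example. The proof also shows where acceleration needs quadratic losses. Gradient descent uses only the sign of $g_y$, so this function may change at every step. Momentum requires carrying its value from one step to the next. The restriction is real: Attia and Koren~\cite{ak} showed that AGD can be exponentially unstable on general smooth convex losses.

\appendix

\section{Regret proofs for the two variants}\label{app:regret}

\begin{proof}[Proof of Lemma~\ref{lem:prox}, regret]
The function $p$ is $(\beta+\gamma)$-smooth, and its convexity lower bound gains the term $\frac\gamma2\norm{u-x}^2$. Keeping this term in the proof of Lemma~\ref{lem:key} gives
\[
2\eta\big(p(x_{j+1})-p(u)\big)\le(1-\eta\gamma)\norm{x_j-u}^2-\norm{x_{j+1}-u}^2.
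\]
The choice $u=x_j$ shows that $p(x_j)$ is nonincreasing. Now take $u=w^*$, sum over $j$, and use $\frac1K\sum_{j<K}\norm{x_j-w^*}^2\ge\norm{c^+-w^*}^2$:
\[
p(x_K)-p(w^*)\le\frac{\norm{x_0-w^*}^2-\norm{x_K-w^*}^2}{2\eta K}-\frac\gamma2\norm{c^+-w^*}^2.
\]
The left side is at least $g(x_K)-g(w^*)-\frac\gamma2\norm{c-w^*}^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:agdregret}]
Put $h=g-g(w^*)$, $z_j=x_j+\lambda_jd_j$ and $u=(1-1/\lambda_j)x_j+w^*/\lambda_j$. The update rules give
\[
\lambda_j(x_j+d_j-u)=z_j-w^*,\qquad \lambda_j(x_{j+1}-u)=z_{j+1}-w^*.
\]
As $\lambda_j\ge1$, convexity gives $h(u)\le(1-1/\lambda_j)h(x_j)$. So \eqref{eq:key} at $x=x_j+d_j$, multiplied by $\lambda_j^2$, yields
\[
2\eta\big(\lambda_j^2h(x_{j+1})-(\lambda_j^2-\lambda_j)h(x_j)\big)\le\norm{z_j-w^*}^2-\norm{z_{j+1}-w^*}^2.
\]
Finally, $\lambda_j^2=\lambda_{j+1}^2-\lambda_{j+1}$.
\end{proof}

\section{Stability proofs for the two variants}\label{app:stab}

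Let $\Delta_j=x_j-\tilde x_j$ be the difference of two runs on neighboring batches, from a common point and state. It suffices to show $\rho\norm{\Delta_K}\le\epsilon$.

\begin{proof}[Proof of Lemma~\ref{lem:prox}, stability]
Let $\theta=1-\eta\gamma\ge\eta\beta>0$. Then
\[
G_p(x)=\theta\big(x-(\eta/\theta)\nabla g(x)\big)+\eta\gamma c.
\]
Applying \eqref{eq:drift} with the step size $\eta/\theta\le1/\beta$ gives $\norm{\Delta_{j+1}}\le\theta\norm{\Delta_j}+2\eta\rho/B$. Hence $\norm{\Delta_K}\le\frac{2\rho}{B\gamma}(1-\theta^K)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:agdstab}]
Here $q=g_y$ is a nonnegative quadratic form that does not depend on $y$. Thus
\[
N(\Delta,v)=\sqrt{2\eta\,q(\Delta)+\norm v^2}
\]
is a seminorm, and $N(e,e)\le\sqrt2\norm e$ by smoothness. Put $v_0=0$ and $v_j=\Delta_j-\Delta_{j-1}$ for $j\ge1$. The momenta differ by $d_j-\tilde d_j=\mu_jv_j$ with $0\le\mu_j\le1$, so \eqref{eq:diff} reads
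\[
\Delta_{j+1}=a+e,\qquad a=G_q(\Delta_j+\mu_jv_j),\qquad\norm e\le2\eta\rho/B.
\]
Inequality \eqref{eq:key} for $q$, with $u=\Delta_j$, says exactly that $N(a,a-\Delta_j)\le N(\Delta_j,\mu_jv_j)$. Therefore
\[
N(\Delta_{j+1},v_{j+1})\le N(a,a-\Delta_j)+N(e,e)\le N(\Delta_j,v_j)+3\eta\rho/B.
\]
It follows that $\norm{v_j}\le3j\eta\rho/B$, and $\norm{\Delta_K}\le\sum_{j=1}^K\norm{v_j}\le3\eta K^2\rho/B$.
\end{proof}

\section{Proofs of the remaining rates}\label{app:rates}

\begin{proof}[Proof of Theorem~\ref{thm:prox}]
For $\eta=1/(\beta+\gamma)$, Theorem~\ref{thm:main} and Lemma~\ref{lem:prox} give
\[
\E[F(w_\out)]-F(w^*)\le\frac{\beta D^2}{2KT}+\Big(1+\frac1K\Big)\frac{\gamma D^2}{2T}+\frac{2\rho^2}{B\gamma}.
\]
Substitute either value of $\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:agd}]
Let $(d,\lambda)$ be the state after $t$ batches, and set
\[
A_t=\lambda^2-\lambda,\qquad
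\Phi_t=\E\Big[2\eta A_t\big(F(w_t)-F(w^*)\big)+\norm{w_t+\lambda d-w^*}^2\Big].
\]
The numbers $A_t$ are deterministic and increase from $A_0=0$, and $\Phi_0\le D^2$. Each step raises $\lambda$ by at least $1/2$, so $A_T\ge K^2T^2/4$.

Apply Lemma~\ref{lem:agdregret} to the batch $\batch^{(t)}$ and take expectations. At $j=0$ we get $\Phi_t$, because $w_t$ is independent of this batch. At $j=K$ we get at least $\Phi_{t+1}-2\eta A_{t+1}\epsilon$, by \eqref{eq:gen}, whose proof used only stability. Summing over $t$ gives $\Phi_T\le D^2+2\eta A_TT\epsilon$. With Lemma~\ref{lem:agdstab},
\[
\E[F(w_T)]-F(w^*)\le\frac{D^2}{2\eta A_T}+T\epsilon\le\frac{2D^2}{\eta K^2T^2}+\frac{3\eta K^2T\rho^2}{B}.
\]
Use $1/\eta\le\beta+1/\eta_1$ in the first term and $\eta\le\eta_1$ in the second.
\end{proof}

\section{Relation to the printed statements}\label{app:printed}

\paragraph{Averaging and step size.}
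Algorithm~1 of \cite{aaktz} averages $w_0,\dots,w_{T-1}$, while the proof there bounds the average of $w_1,\dots,w_T$. Theorem~7 there prints $\frac{\rho}{KD}\sqrt{B/T}$ in place of our $\eta_0$. Both must be changed. Take $f(w,\xi)=w$ on $\R$, with $\rho=\beta=T=1$, $B=K=16$, $w_0=0$, $w^*=-4$ and $D=4$. The claimed bound is $5/2$. The printed average is $w_0$, whose gap is $4$ for any step size. The printed step size is $1/16$ and gives $w_1=-1$, whose gap is $3$.

\paragraph{The two variants.}
Theorem~10 of \cite{aaktz} pairs the constant $2\sqrt{1+1/K}$ with $\gamma=\frac\rho D\sqrt{T/B}$. That constant is the one obtained by optimizing $\gamma$, so Theorem~\ref{thm:prox} records both choices. Lemma~\ref{lem:prox} uses the potential derived in the proof of Lemma~8 there. The step size $\eta_1$ balances the last display in the proof of Theorem~13 there, and replaces the printed one. Setting $D=\norm{w_0-w^*}$ gives these two bounds in their original form.

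\paragraph{Smoothness on $\W$ only.}
Suppose the losses are convex and differentiable on $\R^n$, but smooth only between points of $\W$. Restricting them to the affine hull of $\W$ does not change runs that stay in $\W$, so we may assume that $\W$ has interior. Quadratic losses are then $\beta$-smooth everywhere, and the regret proofs use only points of $\W$.

It remains to check $\norm{G_g(x)-G_g(y)}\le\norm{x-y}$ on $\W$, which gives \eqref{eq:drift}. Our proof uses smoothness only between $x$ and $x-\eta(\nabla g(x)-\nabla g(y))$. The gradient of a differentiable convex function is continuous. So if a segment in the interior of $\W$ is cut into short enough pieces $[x,y]$, this second point lies in $\W$ for each piece. Adding over the pieces proves the inequality in the interior, and continuity extends it to $\W$.

\end{document}
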